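# Estimating the Population Scree Plot of a Large Linear Process: A Self-Calibrating Criterion and Its Optimality for Gaussian Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper estimates the leading eigenvalues $\lambda_k$ of the population covariance or correlation matrix of $N$ time series observed over $T$ periods, with $N=O(T)$. The data follow a linear process with geometrically decaying coefficients and independent innovations having nine moments. The serial and cross-sectional correlations are unknown, and they need not be separable, commuting or sparse. The penalty constant of an information criterion is replaced by a Toeplitz matrix that solves a concave program. The resulting scree plot converges in ratio to $\max\{\lambda_k,\ell_*\}$, where $\ell_*$ is an explicit function of the autocovariances. It therefore counts the factors consistently when their eigenvalues, and no others, stand clear of $\ell_*$. At every Gaussian process in the class with a nondegenerate spectral density, the estimator is asymptotically the smallest uniformly valid upper confidence bound for $\lambda_k$.

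**Keywords**: Factor model, scree plot, information criterion, weak factors, serial and cross-sectional correlation, contiguity

# 1 Introduction

In the approximate factor model of Chamberlain and Rothschild (1983), the factors are defined by the large eigenvalues of the population covariance matrix. Selecting their number thus amounts to reading the population scree plot. When $N$ is comparable to $T$, the sample plot is a biased version of it. The bias depends on the dynamics of both the factors and the errors.

Choi and Jeong (2012) document the consequences. They compare many criteria in designs that include errors with series-specific autoregressive coefficients and a cross-sectional moving average. They find that the ranking of the criteria changes with the design, and that their macroeconomic panels have scree plots without an elbow. They close by asking how the constant in the penalty might be chosen from the data.

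Existing theory does not settle these matters.

- Bai and Ng (2002) and Ahn and Horenstein (2013) require strong factors, as does the tuning method of Hallin and Liška (2007).
- Onatski (2010) allows weak factors. His errors are separable, meaning that their covariance is the Kronecker product of a temporal and a cross-sectional matrix. Ding and Yang (2021) and Tian and Yao (2020) also treat separable models.
- Mestre (2008), Bai and Ding (2012) and Fan *et al.* (2022) correct the sample eigenvalues for independent observations.
- Namdari *et al.* (2025) estimate bulk spectral distributions of linear processes with simultaneously diagonalizable coefficients.
- Lyu and Yuan (2025) apply Toeplitz weights over time under general dependence. They obtain error rates for the loadings when the number of factors is given.
- Sharp thresholds are available for noise with a known variance profile (Mergny *et al.*, 2024; Bandeira *et al.*, 2024; De and Kunisky, 2025) or a known separable covariance (Zhang and Mondelli, 2024).

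I know of no earlier consistent estimator of bounded population spikes for a general linear process with $N\asymp T$.

This paper makes three contributions, all for linear processes with geometric decay, nine moments and $N=O(T)$. The first is a criterion that calibrates its own penalty. The penalty is a matrix, so the charge for a candidate factor depends on that factor's autocorrelations.

The second is a consistency theorem. The criterion yields estimators with $\hat\ell_k/\max\{\lambda_k,\ell_*\}\to1$ for an explicit level $\ell_*$. The corrected scree plot therefore follows the population plot down to $\ell_*$ and is flat afterwards. The theorem needs neither eigenvalue gaps nor a limiting spectrum, and it holds for both raw and standardized data.

The third is an optimality theorem. At each Gaussian process with a nondegenerate spectral density, every uniformly valid upper confidence bound for $\lambda_k$ is asymptotically at least $\hat\ell_k$. In this sense a single procedure is best in all such designs.

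Section 2 gives the model and defines $\ell_*$. Section 3 constructs the criteria. Sections 4 and 5 state consistency and optimality, Section 6 contains examples, and Section 7 concludes. The appendices contain the proofs.

Limits are taken as $T\to\infty$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The semidefinite order is $\preceq$, and $\oplus$ denotes a block-diagonal sum. Functions of a symmetric matrix act on its eigenvalues. The positive constants $C$ and $c$ depend only on quantities declared fixed.

# 2 The model, notation and the resolution level

The motivating model is

$$x_t=\Lambda f_t+e_t,\qquad (t=1,\dots,T),\tag{1}$$

where $x_t\in\mathbb R^N$, $f_t\in\mathbb R^{r^o}$, and $\{f_t\}$ is independent of $\{e_t\}$. The assumptions concern only $x_t$, whose law may change with $T$.

**Assumption 1** *For fixed $M<\infty$ and $\varrho\in(0,1)$:*

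*(i) $x_t=\sum_{h\in\mathbb Z}\Psi_h\varepsilon_{t-h}$, where $\Psi_h$ is $N\times n$ and $n\le MT$. The variables $\varepsilon_{jt}$ are independent, with mean zero, variance one and $E|\varepsilon_{jt}|^9\le M$.*

*(ii) $\Sigma=Ex_tx_t'$ is nonsingular and $\|\Sigma^{-1/2}\Psi_h\|\le M\varrho^{|h|}$ for all $h$.*

The decay condition says that $\Psi_h\Psi_h'\preceq M^2\varrho^{2|h|}\Sigma$. It is unaffected by rescaling the series. It holds in (1) for arbitrary $\Lambda$ whenever it holds for $f_t$ and $e_t$, so strong and weak factors may be mixed freely. Given their loadings and autoregressive coefficients, the Gaussian designs (3) and (4) of Choi and Jeong (2012) satisfy Assumption 1.

The procedure uses a bandwidth $L$ and a floor $\eta$. The first $\bar k\le N$ eigenvalues will be studied.

**Assumption 2** *The deterministic sequences $L$, $\bar k$ and $1/\eta$ are $T^{o(1)}$, while $L/\ln T\to\infty$ and $\eta\to0$.*

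Let $\Gamma_h=Ex_{t+h}x_t'$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_j$. For $\ell>\lambda_{\bar k}$ define

$$R(\ell)=\sum_{j\ge\bar k}\frac{u_ju_j'}{\ell-\lambda_j},\qquad
\kappa(\ell)=\sup_{\sum_h a_h^2=1}\frac1T\Big\|R(\ell)^{1/2}\Big(\sum_ha_h\Gamma_h\Big)R(\ell)^{1/2}\Big\|_F^2.\tag{2}$$

The function $\kappa$ is continuous and diverges as $\ell\downarrow\lambda_{\bar k}$. For $\ell'\ge\ell$ we have $(\ell-\lambda_j)/(\ell'-\lambda_j)\le\ell/\ell'$, and hence

$$\kappa(\ell')\le(\ell/\ell')^2\kappa(\ell).\tag{3}$$

The **resolution level** $\ell_*$ is the unique solution of $\kappa(\ell_*)=1$. Since $\|\Sigma^{-1/2}\Gamma_h\Sigma^{-1/2}\|\le C\varrho^{|h|/2}$,

$$\lambda_{\bar k}<\ell_*\le\big(1+C\sqrt{N/T}\big)\lambda_{\bar k}.\tag{4}$$

# 3 Model selection criteria

## 3.1 A criterion with an estimated penalty matrix

Write $X=[x_1,\dots,x_T]'$ and $K=XX'/T$. Let $J_h$ be the $T\times T$ matrix with entries $1\{s-t=h\}$. Let $\mathcal D$ be the space of real symmetric matrices of the form $\sum_{|h|\le L}d_hJ_h$. Put

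$$\phi(u)=\ln u\quad(u\ge\eta),\qquad \phi(u)=\ln\eta+u/\eta-1\quad(u<\eta).$$

For each level $\ell>0$, solve the following concave problem in $L+1$ unknowns:

$$\hat D(\ell)=\arg\max_{D\in\mathcal D}\ \big\{\operatorname{tr}\phi(D-K/\ell)-\operatorname{tr}D\big\}.\tag{5}$$

Lemma I.1 shows that the solution is unique. The information criterion at level $\ell$ is

$$IC_\ell(r)=\min_{\Lambda,\ F'F=TI_r}\Big\{\|X-F\Lambda'\|_F^2+\ell\operatorname{tr}\big[F'(\hat D(\ell)-\eta I)F\big]\Big\}.$$

Let $\mu_1(\ell)\le\dots\le\mu_T(\ell)$ be the eigenvalues of $A(\ell)=\hat D(\ell)-K/\ell$. Then

$$IC_\ell(r)=\|X\|_F^2+\ell T\sum_{j\le r}(\mu_j(\ell)-\eta).$$

Its smallest minimizer over all $r\le T$ is

$$\hat r(\ell)=\#\{j:\mu_j(\ell)<\eta\}.$$

The first-order condition of (5) says that $\hat Y=\max\{A(\ell),\eta\}^{-1}$ has the same sums along its central $2L+1$ diagonals as the identity matrix. A weighting of pairs of dates by such a matrix retains $\Gamma_0=\Sigma$ and cancels the other autocovariances up to lag $L$. Equations that prescribe the diagonal of an inverse appear in the adaptive mean-field method of Opper and Winther (2001), and (5) is a Toeplitz analogue with a floor.

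## 3.2 The corrected scree plot

The estimator of $\lambda_k$ is the highest level at which $k$ factors are selected:

$$\hat\ell_k=\sup\{\ell>0:\hat r(\ell)\ge k\},\qquad \sup\emptyset=0.$$

This definition does not involve $\bar k$. For a tolerance $\epsilon\in(0,1]$, the elbow of the plot is

$$\hat r=\#\{k\le\bar k:\hat\ell_k>(1+2\epsilon)\hat\ell_{\bar k}\}.$$

# 4 Consistency

**Theorem 1** *Under Assumptions 1 and 2, the following hold with probability tending to one, uniformly over all processes with given $M$ and $\varrho$.*

*(i) For all $k\le\bar k$,*

$$\max\{\lambda_k,\ (1-2\eta)\ell_*\}\ \le\ \hat\ell_k\ \le\ (1+C\eta^{1/3})\max\{\lambda_k,\ \ell_*\}.$$

*(ii) In operator norm, uniformly over $\ell\ge(1+C\eta^{1/3})\ell_*$,*

$$\hat D(\ell)=I+\frac1T\sum_{|h|\le L}\operatorname{tr}\big[R(\ell)\Gamma_h\big]J_h+o(1).$$

*Both statements remain true if each series is first divided by $(T^{-1}\sum_tx_{it}^2)^{1/2}$. The population quantities are then those of the process rescaled to unit variances.*

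Part (ii) explains the penalty. A factor with sample autocorrelations $\hat\rho_h=T^{-1}\sum_tF_{t+h}F_t$ is charged approximately

$$\ell\Big\{T+\sum_h\hat\rho_h\operatorname{tr}[R(\ell)\Gamma_h]\Big\}.$$

For white errors of unit variance this is $\ell\{T+N/(\ell-1)\}$. At $\ell=2$ it equals $2(N+T)$, the charge per factor in Choi and Jeong's AIC. Program (5) estimates the appropriate generalization without estimating any of the matrices $\Gamma_h$.

**Corollary 1** *Let Assumptions 1 and 2 hold in model (1), with $r^o<\bar k$ and $\epsilon/\eta^{1/3}\to\infty$. Suppose that*

$$\lambda_{r^o+1}\le(1+\epsilon)\ell_*\qquad\text{and, if }r^o\ge1,\qquad\lambda_{r^o}\ge(1+3\epsilon)\ell_*.$$

*Then $\Pr(\hat r=r^o)\to1$.*

This follows because Theorem 1 gives $\hat\ell_k=(1+o(\epsilon))\max\{\lambda_k,\ell_*\}$, while $\lambda_{\bar k}<\ell_*$.

To interpret the conditions, let $\Sigma_e=Ee_te_t'$. By Weyl's inequalities and (4), the first holds if the $\bar k$ largest eigenvalues of $\Sigma_e$ lie within a factor $1+\epsilon$ of each other. Some condition of this kind is needed, because an isolated eigenvalue of $\Sigma_e$ can be observationally identical to a factor. The second holds if $\lambda_{r^o}/\|\Sigma_e\|\to\infty$ at any rate, and it also admits factors of bounded strength.

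# 5 Optimality

This section concerns Gaussian processes whose spectral density satisfies the mild lower bound

$$\sum_h\Gamma_he^{-ih\omega}\succeq T^{-M}\Sigma\qquad\text{for all }\omega.\tag{6}$$

The next theorem hides any fixed number of factors at a level below $\ell_*$. In general their loadings are dynamic.

**Theorem 2** *Let Assumptions 1 and 2 and condition (6) hold, with Gaussian innovations. Fix an integer $m\ge1$ and $\delta\in(0,1)$. Suppose that $(1+\delta)\lambda_{\bar k}\le\ell\le(1-\delta)\ell_*$, and put $\beta=\kappa(\ell)^{-3/4}$. Draw $v_1,\dots,v_m\sim N(0,R(\ell))$ and $g_{jt}\sim N(0,1)$, independently of each other and of $\{x_t\}$. Define*

$$x_t^v=x_t+\sqrt{\beta/T}\,\sum_{j=1}^m\sum_{h\in\mathbb Z}\Gamma_hv_j\,g_{j,t-h}.$$

*(i) With probability tending to one over $v$, the Gaussian process $x^v_t$ given $v$ satisfies Assumption 1 with constants depending only on $M,\varrho,m,\delta$, and its covariance matrix has at least $m$ eigenvalues above $\ell$.*

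*(ii) The law of $(x_1,\dots,x_T)$ and the unconditional law of $(x^v_1,\dots,x^v_T)$ are mutually contiguous.*

For white noise, contiguity below the spectral threshold is due to Onatski *et al.* (2013); see also Perry *et al.* (2018) and El Alaoui and Jordan (2018). The new element is the perturbation $\Gamma_hv_j$, which attains $\ell_*$ for arbitrary autocovariances in the class.

Fix $k\le\bar k$ and the sequence of dimensions $N$. Call a statistic $\tilde\ell$ a **valid upper bound** for $\lambda_k$ if $\Pr\{\tilde\ell\ge(1-\delta)\lambda_k\}\to1$ for every $\delta>0$ and every sequence of Gaussian processes satisfying Assumption 1 with some $M$ and $\varrho$. Theorem 1 shows that $\hat\ell_k$ is valid.

**Corollary 2** *Let Assumption 2 hold, and let $\tilde\ell$ be any valid upper bound for $\lambda_k$. For every sequence of Gaussian processes satisfying Assumption 1 and (6), and every $\delta>0$,*

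$$\Pr\{\tilde\ell\ge(1-\delta)\hat\ell_k\}\to1.$$

The comparison holds at each process, which is stronger than a minimax statement. It puts no computational restriction on $\tilde\ell$. It does not say that every factor below $\ell_*$ is undetectable, since a particular loading pattern or factor spectrum may reveal one. It says that eigenvalues below $\ell_*$ cannot be ruled out.

# 6 Examples

*Serially uncorrelated data.* Here $\kappa(\ell)=T^{-1}\sum_{j\ge\bar k}\lambda_j^2/(\ell-\lambda_j)^2$. Thus $\ell_*$ is the phase transition of Baik *et al.* (2005) and Bai and Yao (2012).

*Heterogeneous autoregressive errors.* In (1), let $r^o<\bar k$ and let the errors be independent AR(1) series with unit variances and coefficients $|\rho_i|\le\varrho$. Then $R(\ell)$ is $(\ell-1)^{-1}$ times a projection that annihilates $\Lambda$, and (2) gives

$$(\ell_*-1)^2=\frac1T\,\lambda_{\max}\left[\frac{1+\rho_i\rho_j}{1-\rho_i\rho_j}\right]_{i,j\le N}+O(\bar k/T).$$

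The leading term does not depend on the dynamics of the factors.

*Comparison with the sample plot.* Take Gaussian errors with $\rho_i=\rho$ and $N=T$. Add one Gaussian white-noise factor with independent $N(0,\theta/N)$ loadings, so that $\lambda_1\to1+\theta$. The corrected plot separates this factor when $\theta^2>(1+\rho^2)/(1-\rho^2)$.

The threshold for the sample plot follows from Bai and Yao's (2012) formula applied to the columns of $X$. Let $s(\omega)=(1-\rho^2)/|1-\rho e^{i\omega}|^2$, and let $\langle\cdot\rangle$ denote the average over $\omega$. The threshold is $\theta=\langle(u-s)^{-1}\rangle^{-1}$, where $u>\max s$ solves $\langle s^2/(u-s)^2\rangle=1$. The two formulas give the following thresholds for $\theta$.

| $\rho$ | Sample scree plot | Corrected scree plot |
|---|---|---|
| 0 | 1.00 | 1.00 |
| 0.5 | 2.47 | 1.29 |
| 0.85 | 11.2 | 2.49 |

Between the two columns the sample plot has no elbow, although $\lambda_1$ is consistently estimable.

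# 7 Summary and further remarks

A penalty matrix chosen by a concave program recovers the leading population eigenvalues of a large linear process down to the level $\ell_*$. For Gaussian panels with a nondegenerate spectral density, no valid upper bound does better.

The results have three main limitations. They are asymptotic, and the choice of $L$, $\eta$ and $\epsilon$ in finite samples has not been studied. The moment condition excludes Choi and Jeong's $t(3)$ design. Finally, optimality is proved only for Gaussian data.

# 8 Appendix I: Preliminary results

Throughout the appendices, $T$ is large and $\zeta=T^{-1/200}$. For matrices, $O(\cdot)$ refers to the operator norm. The symbol $\tilde O(a)$ denotes a quantity of norm at most $C(L\bar k/\eta)^Ca$. By Assumption 2, $\tilde O(\zeta^{1/2})$ is of smaller order than every power of $\eta$.

For $D\in\mathcal D$ we have $(T-|h|)|d_h|=|\operatorname{tr}J_h'D|\le\|D\|_1$. Therefore

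$$\|D\|\le CL\|D\|_1/T\le CL\|D\|_F/\sqrt T.\tag{I.1}$$

**Lemma I.1** *Problem (5) has a unique solution. It is continuous in $K/\ell$ and equals $I$ when $K/\ell=0$. The matrix $\hat Y=\max\{A,\eta\}^{-1}$ satisfies*

$$\operatorname{tr}(\hat YD)=\operatorname{tr}D\qquad\text{for all }D\in\mathcal D.\tag{I.2}$$

**Proof:** Up to a constant, the objective is $\operatorname{tr}[\phi(A)-A]$ with $A=D-K/\ell$. It is concave and differentiable, and $\phi(u)-u\to-\infty$ as $|u|\to\infty$. Maximizers therefore exist and are characterized by (I.2).

Suppose that $A_0$ and $A_1$ correspond to two maximizers. The concave function $\operatorname{tr}\phi$ is affine between them, so its gradient $\hat Y$ is the same at both. Hence $A_0$ and $A_1$ agree on the orthogonal complement of the eigenspace of $\hat Y$ for the eigenvalue $1/\eta$. This eigenspace has dimension at most $\eta T$, because $\operatorname{tr}\hat Y=T$. A nonzero element of $\mathcal D$ has rank at least $T-L$, since its outermost nonzero diagonal gives a nonsingular triangular submatrix. Thus $A_0=A_1$. Uniqueness and coercivity give continuity. ∎

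Put $b=T^{0.23}$. Let $\tilde\varepsilon_{jt}$ be $\varepsilon_{jt}1\{|\varepsilon_{jt}|\le b\}$, recentered and rescaled to mean zero and variance one. Then $|\tilde\varepsilon_{jt}|\le2b$ and $E|\tilde\varepsilon_{jt}|^3\le C$.

For a deterministic symmetric matrix $B$ with $B\Sigma B\preceq I$, define

$$z_t=\sum_{|h|\le L/2}B\Psi_h\tilde\varepsilon_{t-h},\qquad Z=T^{-1/2}[z_1,\dots,z_T]',\qquad\Theta_h=Ez_{t+h}z_t'.$$

Then $\Theta_h=0$ for $|h|>L$. Assumptions 1 and 2 give

$$\|\Theta_h\|\le C\varrho^{|h|/2},\qquad\sum_h\|\Theta_h-B\Gamma_hB\|=O(T^{-2}),\qquad\tfrac12B\Sigma B\preceq\Theta_0\preceq B\Sigma B.\tag{I.3}$$

Introduce the linear maps

$$\mathcal S(Y)=E[Z'YZ]=\frac1T\sum_h\operatorname{tr}(J_h'Y)\Theta_h,\qquad
\mathcal T(G)=E[ZGZ']=\frac1T\sum_h\operatorname{tr}(\Theta_h'G)J_h.$$

They preserve positive semidefiniteness, are adjoint to each other, and increase operator norms by at most a factor $C$. For $Q\succeq0$, Assumption 1 gives $|\operatorname{tr}\Theta_h'Q|\le C\varrho^{|h|/2}\operatorname{tr}(B\Sigma BQ)$. Also $\operatorname{tr}\mathcal T(Q)=\operatorname{tr}\Theta_0Q$. With (I.3), this yields

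$$\|\mathcal T(Q)\|\le C\operatorname{tr}\mathcal T(Q)/T\qquad(Q\succeq0).\tag{I.4}$$

Index the innovations by $\alpha$ and write

$$W=\begin{bmatrix}0&Z\\Z'&0\end{bmatrix}=\sum_\alpha\tilde\varepsilon_\alpha W_\alpha,$$

where the $W_\alpha$ are deterministic and symmetric. For a conformably partitioned matrix $Q$,

$$\sum_\alpha W_\alpha QW_\alpha=\mathcal T(Q_{22})\oplus\mathcal S(Q_{11})+O(\|Q\|/T).\tag{I.5}$$

Indeed, the upper off-diagonal block is $E[ZQ_{21}Z]=T^{-1}\sum_hJ_hQ_{21}'\Theta_h$, and the lower block is analogous. The remainder vanishes when $Q$ is block diagonal.

The linear map from the innovations to $Z$ has norm at most $CT^{-1/2}$ from the Euclidean to the Frobenius norm. This fact and (I.5) give

$$\|W_\alpha\|\le CT^{-1/2},\qquad\sum_\alpha|\operatorname{tr}QW_\alpha|^2\le C\|Q\|_F^2/T,\qquad\Big\|\sum_\alpha W_\alpha^2\Big\|\le C.\tag{I.6}$$

The next lemma uses the sharp concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2), which builds on Bandeira *et al.* (2023). It is combined here with the formula of Lehner (1999), in the form given by Bandeira *et al.* (2024, equation (1.6)).

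The combined statement is as follows. Let $X_0$ be a deterministic symmetric $d\times d$ matrix. Let $X_\alpha$ be independent centered symmetric matrices with $\|X_\alpha\|\le a$. Suppose that $\|\sum_\alpha EX_\alpha^2\|\le\sigma^2$ and that the covariance matrix of the entries of $\sum_\alpha X_\alpha$ has norm at most $\nu^2$. Then, with probability at least $1-2de^{-t}$,

$$\begin{aligned}\lambda_{\max}\Big(X_0+\sum_\alpha X_\alpha\Big)\le{}&\inf_{Q\succ0}\lambda_{\max}\Big(X_0+Q^{-1}+\sum_\alpha EX_\alpha QX_\alpha\Big)\\&+C\big\{\sqrt{\nu\sigma}(\ln d)^{3/4}+\nu\sqrt t+a^{1/3}\sigma^{2/3}t^{2/3}+at\big\}.\end{aligned}\tag{I.7}$$

**Lemma I.2** *Let the deterministic symmetric matrices $D$, $Y_0\succ0$ and $G_0\succ0$ satisfy*

$$Y_0^{-1}+\mathcal T(G_0)\preceq D,\qquad G_0^{-1}+\mathcal S(Y_0)\preceq I.$$

*Then $ZZ'\preceq(1+\zeta)(D+\zeta I)$ with probability at least $1-T^{-10}$.*

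**Proof:** Apply (I.7) with $X_0=-(D\oplus I)$, $X_\alpha=\tilde\varepsilon_\alpha W_\alpha$, $Q=Y_0\oplus G_0$ and $t=(\ln T)^2$. By (I.6), we may take $\sigma=C$, $\nu=CT^{-1/2}$ and $a=CT^{-0.27}$. It follows that $W\preceq(D\oplus I)+\zeta I$. Taking the Schur complement gives the claim. ∎

For deterministic $D\in\mathcal D$, put

$$\mathcal G=(D\oplus I-W-i\zeta I)^{-1},$$

so that $\|\mathcal G\|\le1/\zeta$. Denote its diagonal blocks by $Y$ ($T\times T$) and $G$ ($N\times N$), and their expectations by $\bar Y$ and $\bar G$. Define

$$H_1=D-i\zeta I-\mathcal T(\bar G),\qquad H_2=(1-i\zeta)I-\mathcal S(\bar Y).$$

**Lemma I.3** *(i) Let $Q$ be deterministic with $\|Q\|_1\le1$. With probability at least $1-T^{-10}$, the bound $|\operatorname{tr}Q(\mathcal G-E\mathcal G)|\le\zeta^4$ holds simultaneously for all $D\in\mathcal D$ with $\|D\|\le T$ and all replacements of $B$ by $sB$, $s\in[0,1]$.*

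*(ii) For $\|D\|\le T$, we have $H_1\bar Y=I+O(\zeta^3)$ and $H_2\bar G=I+O(\zeta^3)$.*

**Proof:** (i) Change $\tilde\varepsilon_\alpha$ by an amount $\theta$ with $|\theta|\le4b$. The new resolvent $\mathcal G_1$ satisfies

$$\mathcal G_1-\mathcal G=\theta\,\mathcal GW_\alpha\mathcal G+\theta^2\,\mathcal GW_\alpha\mathcal G_1W_\alpha\mathcal G.$$

For unit vectors $p$ and $q$, the change in $p^*\mathcal Gq$ is thus at most

$$4b\,|p^*\mathcal GW_\alpha\mathcal Gq|+16b^2\zeta^{-1}\|W_\alpha\mathcal G^*p\|\,\|W_\alpha\mathcal Gq\|.$$

By (I.6), the sum over $\alpha$ of the squares of these bounds is at most $Cb^4\zeta^{-6}/T=C\zeta^{10}$. The singular value decomposition and Minkowski's inequality extend this to $\operatorname{tr}Q\mathcal G$.

Now use the following inequality (Boucheron *et al.*, 2013, Theorem 6.7). If the squared maximal one-coordinate changes of a real function of independent variables sum to at most $w$ at every point, then the function exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2w)}$. Applied to the real and imaginary parts with both signs, it shows that a deviation above $\zeta^4/2$ has probability at most $4\exp(-c\zeta^{-2})$.

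A grid of mesh $T^{-2}$ for $(s,d_0,\dots,d_L)$ has $\exp(T^{o(1)})$ points. Since $\|W\|\le T$ surely, both $\mathcal G$ and $E\mathcal G$ vary by $O(\zeta^{-2}/T)$ within a grid cell. A union bound proves (i).

(ii) Let $\mathcal G_\alpha$ be the resolvent with $\tilde\varepsilon_\alpha$ set to zero. Repeated use of $\mathcal G=\mathcal G_\alpha+\tilde\varepsilon_\alpha\mathcal G_\alpha W_\alpha\mathcal G$ gives

$$E[\tilde\varepsilon_\alpha W_\alpha\mathcal G]-E[W_\alpha\mathcal GW_\alpha\mathcal G]=E[W_\alpha Q_\alpha W_\alpha\mathcal G],$$

where $Q_\alpha=\tilde\varepsilon_\alpha^3\mathcal G_\alpha W_\alpha\mathcal G_\alpha-\tilde\varepsilon_\alpha\mathcal G_\alpha W_\alpha(\mathcal G+\mathcal G_\alpha)$.

Since $b\|W_\alpha\|/\zeta=o(1)$, the norms $\|W_\alpha\mathcal Gq\|$ and $\|W_\alpha\mathcal G_\alpha q\|$ are within a factor two of each other. The latter is independent of $\tilde\varepsilon_\alpha$, which has a bounded third moment. Hence

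$$\sum_\alpha\big|E[p^*W_\alpha Q_\alpha W_\alpha\mathcal Gq]\big|\le\frac{C}{\sqrt T\zeta^2}E\sum_\alpha\|W_\alpha p\|\,\|W_\alpha\mathcal Gq\|\le\frac{C}{\sqrt T\zeta^3},$$

by the Cauchy–Schwarz inequality and (I.6).

Part (i) and (I.3) give $\|\mathcal S(Y-\bar Y)\|+\|\mathcal T(G-\bar G)\|\le C\zeta^4$ outside an event of probability $T^{-9}$. By (I.5), therefore,

$$E[W\mathcal G]=\{\mathcal T(\bar G)\oplus\mathcal S(\bar Y)\}E\mathcal G+O(\zeta^3).$$

Insert this in the identity $(D\oplus I-i\zeta I)E\mathcal G=I+E[W\mathcal G]$ and read off the diagonal blocks. ∎

Call a pair $(\ell,B)$ **admissible** if $B\Sigma B\preceq I$ and $I/\ell-B^2$ is positive semidefinite of rank less than $\bar k$.

**Lemma I.4** *With probability tending to one, every admissible pair satisfies $\|Z\|\le C$ and*

$$K/\ell=ZZ'+\Delta+O(\zeta),\qquad\Delta\succeq0,\quad\operatorname{rank}\Delta\le\operatorname{rank}(I/\ell-B^2).\tag{I.8}$$

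*If $\Sigma$ has unit diagonal, the same holds with $K$ computed from the standardized data.*

**Proof:** Let $Z_0$ be the matrix $Z$ for $B=\Sigma^{-1/2}$. In general $Z=Z_0\Sigma^{1/2}B$, and $\|\Sigma^{1/2}B\|\le1$. Lemma I.2 with $Y_0=I/2$ and $G_0=2I$ gives $\|Z_0\|\le C$.

With probability $1-O(T^2b^{-9})=1-o(1)$, none of the innovations entering $Z_0$ exceeds $b$ in absolute value. Each then differs from its truncated version by $O(b^{-6})$. The omitted lags have expected squared Frobenius norm $O(T\varrho^L)$. Thus $\|T^{-1/2}X\Sigma^{-1/2}-Z_0\|_F\le T^{-1/2}$ with probability tending to one. This gives (I.8) with $\Delta=X(I/\ell-B^2)X'/T$.

Suppose now that $\Sigma$ has unit diagonal. Each $\hat\sigma_i^2=T^{-1}\sum_tx_{it}^2$ is a quadratic form in the innovations whose matrix has Frobenius norm $O(T^{-1/2})$. With bounded eighth moments, the fourth central moment of such a form is at most $C$ times the fourth power of that norm (Whittle, 1960). Hence $\max_i|\hat\sigma_i^{-2}-1|\le\zeta$ with probability tending to one.

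The standardized matrix $\tilde K$ then lies between $(1-\zeta)K$ and $(1+\zeta)K$, so that

$$-C\zeta I\preceq\tilde K/\ell-ZZ'\preceq C\zeta I+2\Delta.$$

At most $\operatorname{rank}\Delta$ eigenvalues of the middle matrix exceed $C\zeta$. Its spectral decomposition gives (I.8) for $\tilde K$. ∎

# 9 Appendix II: Consistency

Apart from positive semidefiniteness, the argument uses $K$ only through (I.8). It therefore covers raw and standardized data together.

Put $\Pi_k=\sum_{j\ge k}u_ju_j'$ and $\delta=C_1\eta^{1/3}$, where $C_1$ is chosen below. The proof uses the following admissible pairs, for $k\le\bar k$.

- **(a)** $\ell=\lambda_k$ and $B=\max\{\Sigma,\ell\}^{-1/2}$.
- **(b)** $\ell=(1-\eta)\ell_*$ and $B=\ell^{-1/2}\Pi_{\bar k}$. This pair is used only when $\lambda_{\bar k}\le(1-2\eta)\ell_*$.
- **(c)** $\ell=s^{-2}(1+2\delta)\max\{\lambda_k,\ell_*\}$ and $B=\ell^{-1/2}\Pi_k$, for $s\in(0,1]$.

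Let $\mathcal E$ be the event on which Lemma I.4 holds and on which, for all these pairs, the bound in Lemma I.3(i) holds for the test matrices

$$T^{-1}J_hJ_{h'}\oplus0\qquad(|h|,|h'|\le L).$$

For the pairs (a), include also $0\oplus u_iu_j'$ and $0\oplus c\,u_iu_j'\Theta_h$ with $i,j\le\bar k$. There are $T^{o(1)}$ requirements, so $\Pr(\mathcal E)\to1$.

In what follows, $Y$, $G$, $\bar Y$, $\bar G$, $H_1$ and $H_2$ are the functions of $D$ defined above, evaluated at $D=\hat D(\ell)$. Expectations are taken before this substitution.

**Lemma II.1** *On $\mathcal E$, take any listed pair with $\hat r(\ell)\le\bar k$. Then $\hat D=\tilde O(1)$ and, for $|h|,|h'|\le L$,*

$$T^{-1}\operatorname{tr}J_hJ_{h'}(\bar Y-\hat Y)=\tilde O(\zeta),\qquad\mathcal S(\bar Y)=\Theta_0+\tilde O(\zeta).\tag{II.1}$$

**Proof:** The matrix $\hat Y^{-1}-A$ has rank $\hat r(\ell)$. By (I.8),

$$\hat Y^{-1}=\hat D-ZZ'+\Delta_1+O(\zeta),\qquad\operatorname{rank}\Delta_1\le2\bar k.\tag{II.2}$$

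Multiplication by $\hat Y$, whose norm is at most $1/\eta$, gives $\hat Y\hat D=O(1/\eta)-\hat Y\Delta_1$. In particular, $\|\hat Y\Delta_1\|\le(C+\|\hat D\|)/\eta$. By (I.2),

$$\operatorname{tr}\hat D=\operatorname{tr}\hat Y\hat D\le CT/\eta+2\bar k\|\hat D\|/\eta.$$

Because $\hat D\succeq A$, the matrix $\hat D$ has at most $\bar k$ negative eigenvalues. Hence $\|\hat D\|_1\le\operatorname{tr}\hat D+2\bar k\|\hat D\|$. Now (I.1) gives $\|\hat D\|\le CL/\eta+o(1)\|\hat D\|$, which proves the first claim.

By the Schur complement formula and (II.2),

$$Y^{-1}=\hat D-i\zeta I-(1-i\zeta)^{-1}ZZ'=\hat Y^{-1}-\Delta_1+O(\zeta).$$

So $Y_1=(Y^{-1}+\Delta_1)^{-1}$ equals $\hat Y+\tilde O(\zeta)$. The difference $Y-Y_1$ has rank at most $2\bar k$ and norm at most $2/\zeta$. Therefore $\|Y-\hat Y\|_1/T=\tilde O(\zeta)$. The definition of $\mathcal E$ now gives the first relation in (II.1). The second follows because $\mathcal S(\hat Y)=\Theta_0$ by (I.2). ∎

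**Lemma II.2** *On $\mathcal E$, $\hat r(\lambda_k)\ge k$ for every $k\le\bar k$.*

**Proof:** Use pair (a), and suppose that $\hat r(\lambda_k)<k$. Let $U=[u_1,\dots,u_k]$. Since $U'B\Sigma B=U'$, relations (I.3) and (II.1) give $U'H_2=\tilde O(\zeta)$.

The matrix $H_2$ is a linear combination of $I$ and the $\Theta_h$ with bounded coefficients. The definition of $\mathcal E$ and Lemma I.3(ii) thus give

$$U'H_2GU=U'H_2\bar GU+\tilde O(\zeta^4)=I_k+o(1).$$

Hence $\mathcal G$ has $k$ singular values of size at least $1/\epsilon_1$, for some $\epsilon_1=\tilde O(\zeta)$. It follows that $\hat D\oplus I-W$ has $k$ eigenvalues not exceeding $\epsilon_1$.

Taking the Schur complement, $\hat D-\epsilon_1I-ZZ'/(1-\epsilon_1)$ has $k$ nonpositive eigenvalues. But $A\preceq\hat D-ZZ'+C\zeta I$ by (I.8). Thus $\mu_k\le C(\epsilon_1+\zeta)<\eta$, a contradiction. ∎

For pairs (b) and (c), we have $\Theta_0\preceq B\Sigma B\preceq(1-\eta)I$. For these pairs define

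$$V=(I-\Theta_0)^{-1},\qquad D^*=I+\mathcal T(V),\qquad\mathcal L(P)=\mathcal T\{V\mathcal S(P)V\}.$$

The map $\mathcal L$ preserves positive semidefiniteness. It is also self-adjoint and nonnegative for the Frobenius inner product. Let $\|\mathcal L\|$ denote its largest eigenvalue.

**Lemma II.3** *For pairs (b) and (c), $\|\mathcal L\|=\kappa(\ell)+\tilde O(1/T)$.*

**Proof:** We have $\langle P,\mathcal LP\rangle=\|V^{1/2}\mathcal S(P)V^{1/2}\|_F^2$, and the matrices $J_h/\sqrt{T-|h|}$ are orthonormal. Hence

$$\|\mathcal L\|=\sup_{\sum a_h^2\le1}\frac1T\Big\|\sum_{|h|\le L}a_h\sqrt{1-|h|/T}\;V^{1/2}\Theta_hV^{1/2}\Big\|_F^2.$$

At a cost of $\tilde O(1/T)$, drop the factors $\sqrt{1-|h|/T}$ and replace each $\Theta_h$ by $B\Gamma_hB$, also inside $V$. The matrix in the norm becomes $R_k^{1/2}(\sum_ha_h\Gamma_h)R_k^{1/2}$. Here $R_k=\sum_{j\ge k}u_ju_j'/(\ell-\lambda_j)$, with $k=\bar k$ for pair (b).

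This matrix has operator norm at most $C/\eta$. Replacing $R_k$ by $R(\ell)$ deletes fewer than $\bar k$ of its rows and columns in the basis $\{u_j\}$. Its squared Frobenius norm changes by $O(\bar k/\eta^2)$. ∎

**Lemma II.4** *On $\mathcal E$, take a pair (b) or (c) with $\hat r(\ell)\le\bar k$. Then (i) $\hat D=D^*+\tilde O(\zeta^{1/2})$, and (ii) $\|\mathcal L\|<1$.*

**Proof:** (i) By (II.1), $H_2^{-1}=V+\tilde O(\zeta)$. Lemma I.3(ii) then gives $\bar G=H_2^{-1}+\tilde O(\zeta^3)$. Put $Q=\hat D-D^*$, which belongs to $\mathcal D$. Then $H_1=I+Q+\tilde O(\zeta)$.

The product $QH_1$ is a linear combination of the $J_hJ_{h'}$ with coefficients $\tilde O(1)$. Lemma I.3(ii) and (II.1) give

$$\frac{\operatorname{tr}Q}T=\frac{\operatorname{tr}QH_1\bar Y}T+\tilde O(\zeta^3)=\frac{\operatorname{tr}QH_1\hat Y}T+\tilde O(\zeta)=\frac{\operatorname{tr}Q(I+Q)\hat Y}T+\tilde O(\zeta).$$

By (I.2), $\operatorname{tr}Q\hat Y=\operatorname{tr}Q$. Hence $T^{-1}\operatorname{tr}Q^2\hat Y=\tilde O(\zeta)$. Since $A\preceq\hat D$, we have $\hat Y\succeq(1+\|\hat D\|)^{-1}I$. Thus $\|Q\|_F^2/T=\tilde O(\zeta)$, and (I.1) proves (i).

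(ii) We take imaginary parts, as is customary for the matrix Dyson equation (Ajanki *et al.*, 2019). Write $\operatorname{Im}H=(H-H^*)/2i$, so that $\operatorname{Im}H^{-1}=-H^{-1}(\operatorname{Im}H)(H^{-1})^*$.

Put $P=\zeta^{-1}\operatorname{Im}\bar Y$, which is positive definite. By (II.1), $\mathcal S(P)=\tilde O(1)$. Therefore

$$\zeta^{-1}\operatorname{Im}\bar G=H_2^{-1}\{I+\mathcal S(P)\}(H_2^{-1})^*+\tilde O(\zeta^2)=V\{I+\mathcal S(P)\}V+\tilde O(\zeta).$$

By part (i), $H_1=I+\tilde O(\zeta^{1/2})$, and so $\bar Y=H_1^{-1}+O(\zeta^3)$. The same calculation gives

$$P=I+\mathcal T(V^2)+\mathcal L(P)+\tilde O(\zeta^{1/2}).$$

Thus $\mathcal L(P)\preceq P-I/2\preceq\theta P$ for some $\theta<1$. Every Hermitian matrix lies between two multiples of $P$, so $\mathcal L^j\to0$ as $j\to\infty$. This proves (ii). ∎

**Lemma II.5** *If $C_1$ is large enough, then with probability tending to one, $D^*-ZZ'\succeq3\eta I$ for all pairs (c).*

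**Proof:** For these pairs, $\Theta_0\preceq(1-\delta)I$. By (3) and Lemma II.3, $\|\mathcal L\|\le1-\delta$.

Put $P=\sum_{j\ge0}\mathcal L^j(I)$. Then $P=I+\mathcal L(P)\succeq I$ and $\|P\|_F\le\sqrt T/\delta$. Inequality (I.4) gives $\|P\|\le C\operatorname{tr}P/T\le C/\delta$. Hence $\Omega=V^{1/2}\mathcal S(P)V^{1/2}$ has norm at most $C/\delta^2$.

Let $\tau=c\delta^3$ with $c$ small, and define

$$Y_0=I+\tau P,\qquad G_0=\{I-\mathcal S(Y_0)\}^{-1}=V^{1/2}(I-\tau\Omega)^{-1}V^{1/2}.$$

Then

$$Y_0^{-1}\preceq I-\tau P+\tau^2\|P\|^2I,\qquad G_0\preceq V+\tau(1+2\tau\|\Omega\|)V\mathcal S(P)V.$$

Using $\mathcal L(P)=P-I$, we obtain

$$Y_0^{-1}+\mathcal T(G_0)\preceq D^*-\tau I+C\tau^2\delta^{-3}I\preceq D^*-\tfrac\tau2I.$$

Lemma I.2 gives $D^*-ZZ'\succeq(\tau/2-\tilde O(\zeta))I$ with probability at least $1-T^{-10}$.

Apply this for every $k\le\bar k$ on a grid of values of $s$ with mesh $1/T$. On $\mathcal E$, the matrix $D^*-ZZ'$ is Lipschitz in $s$ with constant $\tilde O(1)$. The bound therefore extends to all $s$. Choosing $C_1$ so that $\tau\ge8\eta$ completes the proof. ∎

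**Proof of Theorem 1:** Work on the intersection of $\mathcal E$ with the event of Lemma II.5. All the preceding bounds are uniform over processes with given $M$ and $\varrho$.

*Lower bound.* Lemma II.2 gives $\hat\ell_k\ge\lambda_k$. This suffices if $\lambda_{\bar k}>(1-2\eta)\ell_*$. Otherwise use pair (b). By (3), $\kappa(\ell)\ge(1-\eta)^{-2}$, so Lemma II.3 gives $\|\mathcal L\|>1$. Lemma II.4(ii) then forces $\hat r(\ell)>\bar k$. Hence $\hat\ell_k\ge(1-\eta)\ell_*$.

*Upper bound.* Fix $k$ and follow the pairs (c) as $s$ varies. Suppose that $\mu_k\ge\eta$ at some $s$. Then $\hat r(\ell)<k$, and Lemmas II.4(i) and II.5 give

$$\hat D-ZZ'\succeq(3\eta-o(\eta))I.$$

By (I.8), $A=\hat D-ZZ'-\Delta+O(\zeta)$ with $\operatorname{rank}\Delta\le k-1$. Weyl's inequality yields $\mu_k\ge2\eta$.

Thus $\mu_k$ never takes a value in $[\eta,2\eta)$. By Lemma I.1 it is continuous in $s$ and tends to one as $s\downarrow0$. So $\mu_k\ge2\eta$ for all $s\in(0,1]$, which gives $\hat\ell_k\le(1+2\delta)\max\{\lambda_k,\ell_*\}$.

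*Part (ii).* The case $k=\bar k$ shows that Lemma II.4(i) applies to every $\ell\ge(1+2\delta)\ell_*$. Since $B(I-B\Sigma B)^{-1}B=R(\ell)$, the claim follows from (I.3). ∎

# 10 Appendix III: Optimality

In this appendix $\delta$ is the fixed number in Theorem 2, and constants may depend on $m$ and $\delta$.

Write $R=R(\ell)$, $\kappa=\kappa(\ell)$ and $v_j=R^{1/2}w_j$, where the $w_j$ are standard normal vectors. Put $\Xi_h=R^{1/2}\Gamma_hR^{1/2}$, so that $\|\Xi_h\|\le C\varrho^{|h|/2}$ and $\Xi_h'=\Xi_{-h}$. By (3), $(1-\delta)^{-2}\le\kappa\le C$. Consequently

$$\beta\kappa\ge(1-\delta)^{-1/2},\qquad\beta^2\kappa\le1-\delta.\tag{III.1}$$

The first inequality will raise the eigenvalues, and the second will give contiguity.

The operator $\mathcal K$ on $\ell^2(\mathbb Z)$ with entries $T^{-1}\operatorname{tr}\Xi_h\Xi_{h'}'$ has norm $\kappa$. Define $\Omega_a$ by

$$(\Omega_a)_{jh,j'h'}=T^{-1}w_j'\Xi_h\Xi_{h'}'w_{j'}.$$

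Its mean is $I_m\otimes\mathcal K$, and the variances of its entries sum to $O(1/T)$. With probability tending to one, therefore,

$$\|\Omega_a-I_m\otimes\mathcal K\|=o(1),\qquad\max_j\|w_j\|^2\le2MT,\qquad(\Omega_a)_{jh,jh}\le C\varrho^{|h|}.\tag{III.2}$$

**Proof of Theorem 2(i):** Given $v$, the covariance matrix of $x_t^v$ is

$$\Sigma_v=\Sigma+\frac\beta T\sum_{j,h}\Gamma_hv_jv_j'\Gamma_h'\succeq\Sigma.$$

Under (III.2), $T^{-1/2}\|\Sigma^{-1/2}\Gamma_hv_j\|\le C\varrho^{|h|/2}$. Assumption 1 thus holds with $n+m$ innovations.

Next,

$$R^{1/2}(\Sigma_v-\ell I)R^{1/2}=-\Pi_{\bar k}+\frac\beta T\sum_{j,h}\Xi_hw_jw_j'\Xi_h'.$$

The last term has the same nonzero eigenvalues as the Gram operator $\beta\Omega_a$. Its $m$-th largest eigenvalue is therefore $\beta\kappa+o(1)>1$. Hence $\Sigma_v-\ell I$ has at least $m$ positive eigenvalues. ∎

**Proof of Theorem 2(ii):** Let $\mathcal I=\{1-L,\dots,T+L\}$, and set $g_{jt}=0$ for $t\notin\mathcal I$. This changes the stacked vector $(\Sigma^{-1/2}x_t^v)_{1\le t\le T}$ by a shift whose expected squared length is $O(T\varrho^L)$. By (6), the covariance matrix of $(\Sigma^{-1/2}x_t)_{1\le t\le T}$ is at least $T^{-M}I$. The law of the sample therefore changes by $o(1)$ in total variation.

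*The likelihood ratio.* Represent $(x_t)_{t\in\mathcal I}$ as a linear function of a standard normal vector $y$. Given $(v,g)$, define the vector $\theta$ by

$$\theta'y=\sqrt{\beta/T}\sum_j\sum_{t\in\mathcal I}g_{jt}v_j'x_t.$$

Then $x_t^v-x_t=\operatorname{Cov}(x_t,\theta'y)$. The alternative is thus obtained by shifting the mean of $y$ by $\theta$.

Let $\tilde\theta$ come from an independent copy $(\tilde w,\tilde g)$. Then $\theta'\tilde\theta=\beta\sum_{i=1}^m\langle a^i,b^i\rangle$, where

$$a^i_{jh}=T^{-1/2}w_j'\Xi_h\tilde w_i,\qquad b^i_{jh}=T^{-1/2}\sum_{t\in\mathcal I}g_{j,t+h}\tilde g_{it}.$$

Given $(w,g)$, these are independent centered Gaussian vectors. Their covariances are $\Omega_a$ and $\Omega_b$, where

$$(\Omega_b)_{jh,j'h'}=T^{-1}\sum_{t\in\mathcal I}g_{j,t+h}g_{j',t+h'}.$$

Let $\Pi$ be the projection on the coordinates with $|h|\le L$. Each entry of $\Pi\Omega_b\Pi-\Pi$ has mean $O(L/T)$ and variance $O(1/T)$. Also $E\operatorname{tr}\Omega_b=O(T)$. There is thus an event $\mathcal A$ for $(w,g)$, of probability tending to one, on which (III.2) holds and

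$$\|\Pi\Omega_b\Pi\|\le1+o(1),\qquad\operatorname{tr}\Omega_b\le T^2.$$

On $\mathcal A$ we have $\|\Omega_a^{1/2}(I-\Pi)\Omega_b^{1/2}\|_F^2\le C\varrho^LT^2=o(1)$. Hence the singular values $s_l$ of $\Omega_a^{1/2}\Omega_b^{1/2}$ satisfy $\max_ls_l^2\le\kappa+o(1)$ and $\sum_ls_l^2\le C$.

Fix $p>1$ with $p^2(1-\delta)<1$. By (III.1), on $\mathcal A$,

$$E\big[e^{p\theta'\tilde\theta}\mid w,g\big]=\prod_l(1-p^2\beta^2s_l^2)^{-m/2}\le C.\tag{III.3}$$

Condition the distribution of $(w,g)$ on $\mathcal A$. This again changes the alternative by $o(1)$ in total variation. The likelihood ratio for $y$ becomes

$$\mathcal R(y)=E_{\mathcal A}\exp(\theta'y-\|\theta\|^2/2).$$

With $E_0$ denoting expectation under the null, (III.3) gives

$$E_0\mathcal R^2=E_{\mathcal A}\,e^{\theta'\tilde\theta}\le C,\qquad E_0\|\nabla\mathcal R\|^2=E_{\mathcal A}\big[\theta'\tilde\theta\,e^{\theta'\tilde\theta}\big]\le C.$$

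The first bound shows that the alternative is contiguous to the null.

*The converse direction.* We use a concentration argument of Talagrand (2003, Section 2.2). Since $E_0\mathcal R=1$, the Paley–Zygmund and Markov inequalities show that, for a large constant $C_2$, the set

$$\mathcal Y=\{y:\mathcal R(y)\ge1/2,\ \|\nabla\mathcal R(y)\|\le C_2\}$$

has null probability at least $c$. The function $\ln\mathcal R$ is convex, so

$$\ln\mathcal R(y)\ge-\ln2-2C_2\operatorname{dist}(y,\mathcal Y).$$

By Gaussian concentration, $\operatorname{dist}(y,\mathcal Y)$ is bounded in null probability. Hence so is $1/\mathcal R$, and the null is contiguous to the alternative. Both contiguity relations pass to the sample, which is a function of $y$. ∎

**Proof of Corollary 2:** By Theorem 1, it suffices to show that, for every small $\delta>0$,

$$\Pr\big[\tilde\ell\ge(1-3\delta)\max\{\lambda_k,\ell_*\}\big]\to1.$$

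We may argue along subsequences. If $\lambda_k\ge(1-2\delta)\ell_*$, the claim follows from the validity of $\tilde\ell$.

Otherwise, $\ell=(1-\delta)\ell_*$ satisfies $\ell\ge(1+\delta)\lambda_{\bar k}$, and Theorem 2 applies with $m=k$. Validity along every sequence implies validity uniformly over each class with given constants. By Theorem 2(i), $\tilde\ell\ge(1-\delta)\ell$ with probability tending to one under the law of $x^v$. By Theorem 2(ii), the same holds under the law of $x$. ∎
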